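# K-out-of-N Oblivious Transfer from Long-String 1-out-of-2 Transfers: Two Files Cost N − 2 + Θ(1/N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reductions of $K$-out-of-$N$ oblivious transfer (OT) to 1-out-of-2 string OT for honest-but-curious parties and long files. The cost of a reduction is the total string length of its calls divided by the file length. The number of calls is required to be sublinear in the file length. For $2\le K\le N/2$, known converses give cost at least $N-K$, and an elementary scheme has cost $N-1$. We show that the optimal cost exceeds $N-K$ by at least $\lfloor K^2/4\rfloor/N$ and at most $5K^{3/2}/\sqrt N$. It is therefore $N-K+o(K)$ exactly when $K=o(N)$. For $K=2$ we determine the order of the excess, which lies between $1/(N-2)$ and $20/N$. The same bounds hold when $N-K$ files are requested. Over a binary erasure channel with erasure probability in $(0,1/2]$, the best such reduction for two files loses a fraction $\Theta(N^{-2})$ of the capacity found by Shekofteh and Chou.

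## I. Introduction

In $K$-out-of-$N$ oblivious transfer (OT), a client obtains $K$ of a server's $N$ files. The selection stays hidden from the server, and the other files stay hidden from the client. The basic case is 1-out-of-2 OT [1], and a classical question is how much of it is needed to build the others.

For $K=1$ the answer is known: $N-1$ calls with strings as long as a file suffice [2], and no smaller total length does [3]–[5]. Shekofteh and Chou [6] recently showed that the $K$-out-of-$N$ OT capacity of a binary erasure channel (BEC) with parameter $\epsilon$ is
$$C^{\binom NK}=\min\Big(\frac{K\epsilon}{N-K},\,1-\epsilon\Big).$$
They also asked when a reduction to a smaller OT attains capacity. For $K=1$ and $\epsilon\le1/2$, they proved that a reduction to 1-out-of-2 OT does. For $K\ge2$, they showed that repeating 1-out-of-$N$ OT can be suboptimal, which leaves open how good the best reduction is.

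In this paper, we bound the optimal cost of reductions to 1-out-of-2 OT. The parties are honest but curious, the file length $k$ tends to infinity, and there are $o(k)$ calls. Let $\kappa=\min(K,N-K)\ge2$. Our main contributions are:

(i) a perfectly secure reduction of cost $N-\kappa+O(\kappa^{3/2}/\sqrt N)$, which improves to $N-2+O(1/N)$ when $\kappa=2$;

(ii) a converse of $N-\kappa+\Omega(\kappa^2/N)$ for interactive, nonlinear and statistically secure reductions, so that the excess in (i) has the optimal order when $\kappa=2$;

(iii) the resulting bounds on the fraction of BEC capacity that these reductions can attain.

Two difficulties arise that are absent when $K=1$.

- **Achievability.** Two requested files may need the two strings of the same call. Public parity checks can supply the missing string, but every check reduces the secrecy available, whether or not the client uses it. We make each file depend on all strings in a group *except its own*. The checks for different pairs of files can then be added together.
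- **Converse.** Entropy bounds for a single request treat 1-out-of-2 OT like an erasure channel. We compare several requests and use a property that erasure channels lack: the strings read under all of them have the same total length as the strings read under none.

We next compare with earlier work. The entropy and mutual-information bounds of [4]–[6] give cost at least $N-\kappa$. Reductions based on secret sharing, such as Tassa's [7], use $N$ calls, and Example 2 below has cost $N-1$. We know of no earlier reduction of cost below $N-1$.

Several of our tools come from elsewhere. The shifted checks in Lemma 1 adapt the zigzag codes of Tamo, Wang and Bruck [8]. Applebaum and Arkis [9] similarly amortize secret sharing over very long secrets. The converse uses entropy inequalities in the manner of share-size lower bounds [10], and Appendix A adapts the duality of linear secret sharing [11].

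Section II defines the model and Section III states the results. Sections IV and V prove achievability and the converse. Section VI concludes.

## II. Problem Statement

Write $[N]=\{1,\dots,N\}$ and $\bar S=[N]\setminus S$. A *request* is a $K$-element subset of $[N]$.

**Definition 1.** A reduction with file length $k$ consists of

- independent uniform files $F_1,\dots,F_N\in\{0,1\}^k$ and local randomness $R_1$, held by the server;
- a uniform request $Z$ and local randomness $R_0$, held by the client;
- $s$ calls to 1-out-of-2 OT, with fixed string lengths $\ell_1,\dots,\ell_s$;
- any finite amount of interactive public communication $U$ before, between and after the calls.

The variables $F_{[N]},Z,R_0,R_1$ are mutually independent. In call $t$, the server inputs $X_{t,0},X_{t,1}\in\{0,1\}^{\ell_t}$, and the client inputs a bit $C_t$ and reads $X_{t,C_t}$. Every input and message is a function of its sender's current view. The final views are
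$$V_{\rm s}=(F_{[N]},R_1,U),\qquad V_{\rm c}=(Z,R_0,U,(X_{t,C_t})_{t\in[s]}).$$
The client computes an estimate $\hat F_Z$ from $V_{\rm c}$. The *cost* is $L/k$, where $L=\sum_t\ell_t$.

**Definition 2.** A cost $\gamma$ is achievable if there is a sequence of reductions with $k\to\infty$, $s=o(k)$ and $L/k\to\gamma$ such that
$$\mathbb P[\hat F_Z\ne F_Z]\to0,\qquad I(Z;V_{\rm s})\to0,\qquad I(F_{\bar Z};V_{\rm c})\to0.\tag{1}$$
Let $\Gamma(K,N)$ be the infimum of achievable costs, and define
$$\kappa=\min(K,N-K),\qquad \delta(K,N)=\Gamma(K,N)-(N-\kappa).$$

The conditions in (1) are the reliability, client-privacy and server-privacy conditions of [6]. The reductions in [6] make a bounded number of calls, as ours do. The restriction $s=o(k)$ is used only in the converse.

## III. Main Results

### A. Cost of reductions

**Theorem 1.** For $2\le K\le N-2$,
$$\frac{\lfloor\kappa^2/4\rfloor}{N}\le\delta(K,N)\le\min\Big(\kappa-1,\ \frac{5\kappa^{3/2}}{\sqrt N}\Big).$$
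If $\kappa=2$, then
$$N-2+\frac1{N-2}\le\Gamma(K,N)\le N-2+\frac{20}N.$$

*Proof.* Appendix B derives these bounds from Theorems 2 and 3. ∎

**Theorem 2.** Let $2\le K\le N-2$, let $q$ be even with $2\le q<N$, and define
$$\eta=\frac{2(\kappa-1)}{q(N-q)}+\frac{2\kappa(\kappa-1)}{(N-q)(N-q+1)}+\frac{(\kappa-1)(\kappa-2)(q-1)}{(N-1)(N-2)}.\tag{2}$$
If $\eta<1$, then $\Gamma(K,N)\le(N-\kappa)/(1-\eta)$. This cost is achieved with zero error, perfect privacy, no messages from the client, and a number of calls independent of $k$.

*Proof.* See Section IV. ∎

**Theorem 3.** For $2\le K\le N-2$ and $h\in[\kappa-1]$,
$$\delta(K,N)\ge\frac{\kappa-h}{\lceil (N-\kappa)/h\rceil}.$$

*Proof.* See Section V. ∎

**Corollary 1.** Let $N\to\infty$ with $\kappa\ge2$. By Theorem 1, $\delta=o(\kappa)$ if and only if $\kappa=o(N)$. For every fixed $K\ge2$, we have $\Gamma(K,N)-(N-K)\to0$.

**Example 1.** Theorems 2 and 3 give the following bounds on $\Gamma(K,N)$.

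| $(K,N)$ | $N-K$ | Lower bound | Upper bound | $N-1$ |
|---|---|---|---|---|
| $(2,17)$ | 15 | 15.06 | 15.97 ($q=4$) | 16 |
| $(2,100)$ | 98 | 98.01 | 98.18 ($q=28$) | 99 |
| $(10,1000)$ | 990 | 990.02 | 992.40 ($q=16$) | 999 |

### B. Reduction-based rates over the BEC

Let $0<\epsilon<1$. The 1-out-of-2 OT capacity of the BEC is $\min(\epsilon,1-\epsilon)$ [12]. Following [6, Theorem 2], we charge $\ell/\min(\epsilon,1-\epsilon)$ channel uses for a call of length $\ell$. The best rate of a reduction is then
$$R_{\rm red}=\frac{K\min(\epsilon,1-\epsilon)}{\Gamma(K,N)}.$$

**Corollary 2.** Let $\kappa\ge2$. Suppose either that $K\le N/2$ and $\epsilon\le1/2$, or that $K\ge N/2$ and $\epsilon\ge1/2$. Then
$$\frac{\lfloor\kappa^2/4\rfloor}{N^2}\le1-\frac{R_{\rm red}}{C^{\binom NK}}\le10\Big(\frac\kappa N\Big)^{3/2}.$$
If $\kappa=2$, the upper bound can be replaced by $40/N^2$. If $N=2K$ and $K$ is even, then $R_{\rm red}\le\frac45C^{\binom NK}$.

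*Proof.* In both regimes, $R_{\rm red}/C^{\binom NK}=(N-\kappa)/\Gamma=1-\delta/\Gamma$. Apply Theorem 1 and $N/2\le\Gamma\le N$. For the last claim, Theorem 3 with $h=K/2$ gives $\Gamma\ge5K/4$. ∎

**Remark 1.** By [6], $K$-out-of-$2K$ OT and 1-out-of-2 OT have the same capacity over every BEC. Even so, for even $K$, every reduction of the former to the latter in our model loses at least a fifth of that capacity.

## IV. Achievability: Proof of Theorem 2

We treat $K=\kappa$. The case $K=N-\kappa$ follows by duality.

### A. Coding scheme

Let $\mathbb F$ be a sufficiently large finite field of characteristic two. Consider $m$ calls whose inputs are $2m$ variables over $\mathbb F$, and let $\mathcal V$ be the space of linear forms in these variables. For a choice vector $c\in\{0,1\}^m$, let $O(c)$ be the span of the $m$ variables that the client reads.

**Definition 3.** An $(m,u)$ *recovery system*, with $u<m$, consists of subspaces $T,G_1,\dots,G_N\subseteq\mathcal V$ and a choice vector $c_S$ for every request $S$, such that
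$$\dim T\le u,\qquad G_1+\dots+G_N=\mathcal V,\qquad G_j\subseteq O(c_S)+T\quad(j\in S).$$

The forms in $T$ will be published, and the pad for file $j$ will be taken from $G_j$. Section IV-C turns a recovery system into a secure reduction of cost $(N-K)/(1-u/m)$. Our task is thus to make $u/m$ small.

By *$\lambda$ checks* on a list $(w_j)_j$, we mean the sums $\sum_j\alpha_j^iw_j$ for $0\le i<\lambda$, where the $\alpha_j\in\mathbb F$ are fixed, distinct and nonzero. Since Vandermonde matrices are invertible, the checks determine any $\lambda$ entries from the remaining ones. The entries may be vectors of a common length.

**Example 2.** Make one call $(x_{a,b},y_{a,b})$ for each ordered pair $a\ne b$. Put $x_{a,b}$ in $G_a$ and $y_{a,b}$ in $G_b$. The client reads $x_{a,b}$ exactly when $a\in S$. For each $b\in S$, it misses $K-1$ entries of $(y_{a,b})_a$, so we publish $K-1$ checks on this list for every $b$. Then $u/m=(K-1)/(N-1)$, and the cost is $N-1$ for every $K\in[N-1]$.

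In Example 2, the client uses only a fraction $K/N$ of the checks. To combine checks, it will need to read $x$-variables to decode one family and $y$-variables to decode another. The next lemma lets it do both.

For $J\subseteq[N]$, consider an array $w=(w_{b,g})$ indexed by $b\in J$ and $g\in\mathbb F_2^N$. Let $e_b$ be the $b$-th unit vector. Define $\operatorname{Syn}(w)$ to contain, for every $g$,

- $K-1$ checks on $(w_{b,g})_{b\in J}$;
- $K-1$ checks on $(w_{b,g+e_b})_{b\in J}$.

The length of $\operatorname{Syn}(w)$ is $2(K-1)2^N$ for every $J$. For a request $S$, define $\chi_S(g)=\sum_{j\in S}g_j\in\mathbb F_2$.

**Lemma 1.** Let $|J\cap S|\le K-1$ and $v\in\mathbb F_2$. Suppose that $\operatorname{Syn}(w)$ is known, together with all $w_{b,g}$ for which $b\in J\setminus S$ and $\chi_S(g)=v$. Then $w_{b,g}$ can be computed linearly for every $b\in J\cap S$ and every $g$.

*Proof.* Fix $g$ with $\chi_S(g)=v$. For $b\notin S$, we have $\chi_S(g+e_b)=v$. Hence, in both lists checked at $g$, only the entries with $b\in S$ are unknown. The checks give $w_{b,g}$ and $w_{b,g+e_b}$ for these $b$. For $b\in S$, the map $g\mapsto g+e_b$ is a bijection from $\{\chi_S=v\}$ to $\{\chi_S=v+1\}$, so every index is covered. ∎

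**Algorithm 1: Recovery system for $K$-out-of-$N$ OT**

1. *Calls.* For every $q$-element set $Q\subseteq[N]$, every $a\in Q$, $b\notin Q$ and $g\in\mathbb F_2^N$, make a call with inputs $(x^Q_{a,b,g},y^Q_{a,b,g})$. Define
$$p^Q_{b,g}=\sum_{a\in Q}x^Q_{a,b,g},\qquad z^Q_{a,b,g}=p^Q_{b,g}-x^Q_{a,b,g}.$$
Write $p^Q$ and $y^Q_a$ for the corresponding arrays indexed by $(b,g)$.

2. *File spaces.* Let $G_j$ be spanned by all forms $z^Q_{j,b,g}$ and all variables $y^Q_{a,j,g}$.

3. *Public forms.* Let $T$ be spanned by three families.
   - (T1) For every $Q$, take $\operatorname{Syn}(p^Q)$.
   - (T2) For every $(q-1)$-element set $Q'$, take $K$ checks on the list of vectors $\big(\operatorname{Syn}(y_a^{Q'\cup\{a\}})\big)_{a\notin Q'}$.
   - (T3) For every $a$, take $\lambda$ checks on $(z^Q_{a,b,g})_{Q,b,g}$, where
$$\lambda=(K-1)\Big[\binom{N-2}{q-1}-\binom{N-K}{q-1}\Big]2^N.$$

4. *Choices.* Under request $S$, the client reads the following input of call $(Q,a,b,g)$.

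| Case | $b\notin S$ | $b\in S$ |
|---|---|---|
| $Q\cap S=\emptyset$ | $y$ | $y$ |
| $Q\cap S=\{a\}$ | $x$ if $\chi_S(g)=0$, otherwise $y$ | $x$ |
| All other cases | $x$ | $y$ |

Family (T3) is empty when $K=2$.

### B. Reliability

**Lemma 2.** In Algorithm 1, $G_1+\dots+G_N=\mathcal V$, and $G_j\subseteq O(c_S)+T$ for every request $S$ and every $j\in S$.

*Proof.* Since $q$ is even, $\sum_{a\in Q}z^Q_{a,b,g}=(q-1)p^Q_{b,g}=p^Q_{b,g}$. The $z$-forms therefore span all the $x$-variables. Every $y$-variable belongs to some $G_j$, so the first claim follows.

For the second claim, fix $S$. All the recovery steps below are linear.

*Recovery of $y^Q_{a,b,g}$ for $b\in S$.* This variable is read directly unless $Q\cap S=\{a\}$. In that case, let $Q'=Q\setminus\{a\}$, which is disjoint from $S$.

For every $a'\notin Q'\cup S$, the first row of the table shows that the client reads the whole array $y_{a'}^{Q'\cup\{a'\}}$. So at most $K$ vectors in the list (T2) for $Q'$ are unknown, and the client recovers $\operatorname{Syn}(y^Q_a)$.

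By the second row, it also reads $y^Q_{a,b',g}$ whenever $b'\notin Q\cup S$ and $\chi_S(g)=1$. Since $|S\setminus Q|=K-1$, Lemma 1 with $v=1$ gives the required variables.

*Recovery of $z^Q_{a,b,g}$ for $a\in S$.* There are three cases.

- Suppose $b\notin S$. For every $a'\in Q\setminus\{a\}$, the third row applies and the client reads $x^Q_{a',b,g}$. These variables sum to $z^Q_{a,b,g}$.

- Suppose $b\in S$ and $Q\cap S=\{a\}$. For $b'\notin Q\cup S$ and $\chi_S(g')=0$, the client reads every summand of $p^Q_{b',g'}$. Family (T1) and Lemma 1 with $v=0$ then give $p^Q_{b,g}$. The client reads $x^Q_{a,b,g}$ and subtracts it.

- Suppose $b\in S$ and $|Q\cap S|\ge2$. For fixed $a$, there are $K-1$ choices of $b$ and $2^N$ choices of $g$. The set $Q\setminus\{a\}$ is a $(q-1)$-element subset of $[N]\setminus\{a,b\}$ that meets $S$. So exactly $\lambda$ forms fall in this case. All other entries of the list (T3) for $a$ are already known, and its checks give these forms. ∎

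### C. Client and server privacy

For subspaces $P_1,\dots,P_N$, write $P_J=\sum_{j\in J}P_j$.

**Definition 4.** A *linear reduction* with $m$ calls and pad dimension $d\ge1$ consists of a subspace $T$, subspaces $P_1,\dots,P_N$ of dimension $d$, and choice vectors $c_S$, such that for every request $S$,
$$P_S\subseteq O(c_S)+T,\qquad \dim\frac{P_{\bar S}+O(c_S)+T}{O(c_S)+T}=(N-K)d.\tag{3}$$

Such data give a protocol of cost $m/d$. The server draws all variables independently and uniformly and makes the calls. It publishes the values of a basis of $T$. It also publishes each file $F_j\in\mathbb F^d$ masked by the values of a basis of $P_j$.

The server receives nothing, so client privacy is perfect. By the first condition in (3), the client can compute its pads. By the second, the other pads are jointly uniform given the values of $O(c_S)+T$, so server privacy is perfect. For longer files, we repeat the scheme independently in each coordinate of longer strings, keeping the same calls and choices.

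**Lemma 3.** An $(m,u)$ recovery system over a field with more than $\binom NK N!\,m$ elements yields a linear reduction of cost $(N-K)/(1-u/m)$.

*Proof.* Take one independent copy of the system for each permutation $\pi$ of $[N]$. In copy $\pi$, assign $G_{\pi(j)}$ to file $j$ and use $c_{\pi(S)}$ for request $S$. Denote the direct sums over all copies by $\tilde T$, $\tilde G_j$ and $\tilde O_S$.

Fix $S$. For $J\subseteq\bar S$, let $f(J)$ be the dimension of $\tilde G_J$ modulo $\tilde O_S+\tilde T$. This function is submodular and vanishes at $\emptyset$. Reindexing the permutations shows that it depends only on $|J|$. It is therefore concave in $|J|$.

In each copy, the file spaces span a space of dimension $2m$, and the requested ones lie in the client's known space, of dimension at most $m+u$. Hence $f(\bar S)\ge N!(m-u)$. By concavity,
$$f(J)\ge d|J|,\qquad d=\frac{N!\,(m-u)}{N-K}\in\mathbb N.$$

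Rado's theorem [13] states that subspaces $A_1,\dots,A_n$ contain linearly independent vectors $v_i\in A_i$ if $\dim\sum_{i\in I}A_i\ge|I|$ for all $I\subseteq[n]$. Apply it in the quotient by $\tilde O_S+\tilde T$, listing each $\tilde G_j$ with $j\in\bar S$ exactly $d$ times. This gives $d$ vectors in each of these spaces that are jointly independent in the quotient.

We need a single choice that works for all $S$. Treat the coordinates of $d$ vectors in each $\tilde G_j$ as indeterminates. For each $S$, the previous paragraph gives a nonzero minor of degree $(N-K)d\le N!\,m$ that certifies independence. The product of these minors has degree less than $|\mathbb F|$, so it is nonzero at some point.

Let $P_j$ be the span of the vectors chosen in $\tilde G_j$ at that point. Then (3) holds, and the cost is $N!\,m/d$. ∎

### D. Achievable cost

Algorithm 1 makes
$$m=\binom Nq q(N-q)2^N=N(N-1)\binom{N-2}{q-1}2^N$$
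calls. Its three public families contain
$$u=\binom Nq2(K-1)2^N+\binom N{q-1}2K(K-1)2^N+N\lambda$$
forms in total. Neither number depends on $\mathbb F$.

After division by $m$, the first two terms equal the first two terms of (2). The third is
$$\frac{K-1}{N-1}\left[1-\binom{N-K}{q-1}\Big/\binom{N-2}{q-1}\right].$$
The bracket is the probability that a uniform $(q-1)$-subset of $N-2$ points meets $K-2$ given points. By the union bound, it is at most $(K-2)(q-1)/(N-2)$.

Thus $u/m\le\eta$, and Lemmas 2 and 3 prove Theorem 2 for $K=\kappa$. Lemma 5 in Appendix A gives the case $K=N-\kappa$. ∎

## V. Converse: Proof of Theorem 3

Fix $K,N$ and a sequence of reductions as in Definition 2. Let $X$ denote all the server's inputs. For $E\subseteq[s]\times\{0,1\}$, let $X_E$ denote the inputs indexed by $E$. Call $E$ a *transversal* if it contains exactly one input of each call.

### A. Comparing requests

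We first place the choices for all requests on one probability space.

**Lemma 4.** There is a joint distribution of $F_{[N]}$, $X$ and a variable $\Theta$ with the following properties. For every request $S$, the variable $\Theta$ determines a transversal $E_S$, and
$$H(F_S\mid X_{E_S},\Theta)=o(k),\tag{4}$$
$$H(F_J\mid F_{\bar J},X_{E_S},\Theta)\ge|J|k-o(k)\qquad(J\subseteq\bar S).\tag{5}$$

*Proof.* Condition on $Z=S$. Let $C=(C_t)_t$, and let $E$ be the transversal that it selects. A value of $(U,C,X_E)$ occurs exactly when two conditions hold: one on $(F_{[N]},R_1)$ for the server's actions, and one on $R_0$ for the client's actions. So $R_0$ is independent of the files given $(U,C,X_E)$. Fano's inequality and (1) now give
$$H(F_S\mid U,C,X_E,Z=S)=o(k),$$
$$H(F_{\bar S}\mid U,C,X_E,Z=S)\ge(N-K)k-o(k).$$

Next, draw $V_{\rm s}$ from its unconditional law. It determines $F_{[N]}$, $X$ and $U$. For each $S$, draw $C^S$ from the law of $C$ given $V_{\rm s}$ and $Z=S$, choosing arbitrarily where that law is undefined. Let $E_S$ be the transversal selected by $C^S$. By client privacy and Pinsker's inequality, $(V_{\rm s},C^S)$ is within total variation distance $o(1)$ of $(V_{\rm s},C)$ conditioned on $Z=S$.

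A change of $\theta$ in total variation changes a conditional entropy of files by at most $\theta Nk+1$. To see this, couple the two laws and condition on whether they agree. The two displayed bounds therefore hold with conditioning on $(U,C^S,X_{E_S})$.

Set $\Theta=(U,(C^S)_S)$. The choice vectors have total length $\binom NKs=o(k)$, so conditioning on all of them preserves both bounds. This gives (4) and
$$H(F_{[N]}\mid X_{E_S},\Theta)\ge(N-K)k-o(k).$$
By (4), we also have $H(F_{\bar J}\mid X_{E_S},\Theta)\le(N-K-|J|)k+o(k)$. Subtracting gives (5). ∎

From now on, every entropy and mutual information is conditioned on $\Theta$. For a set $A$ of inputs determined by $\Theta$, let $\|A\|$ be its expected total length. Then $H(X_A)\le\|A\|$.

Let $B=[\kappa-h]$ and $r=\lceil(N-\kappa)/h\rceil$. Choose $\kappa$-element sets $Y_0,\dots,Y_r$ that contain $B$ and cover $[N]$. This is possible by taking $Y_0=[\kappa]$ and covering up to $h$ new points with each further set.

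Put $S_i=Y_i$ if $K\le N/2$, and $S_i=\bar Y_i$ otherwise. Define
$$E_i=E_{S_i},\qquad D=\bigcap_{i=0}^rE_i,\qquad\Omega=\bigcup_{i=0}^rE_i,$$
$$d=\|D\|,\qquad\Delta=L-(N-\kappa)k.$$
An input lies in $D$ exactly when the other input of the same call lies outside $\Omega$. The inputs outside $\Omega$ therefore have expected length $d$, and
$$\|\Omega\setminus E_i\|=\|E_i\setminus D\|=L-d.\tag{6}$$

In both cases, we will show that
$$(\kappa-h)k\le d+r(\Delta-d)+o(k).\tag{7}$$
The right side is at most $r\Delta+o(k)$, so dividing by $rk$ proves the theorem.

### B. The case $K\le N/2$

The requests $S_i$ cover $[N]$, so $H(F_{[N]}\mid X_\Omega)=o(k)$ by (4). With (5), this gives
$$H(X_\Omega\mid X_{E_i})\ge(N-K)k-o(k).$$
For any $A\subseteq\Omega$ determined by $\Theta$, it follows that
$$\begin{aligned}H(X_A\mid X_{E_i})&\ge(N-K)k-\|\Omega\setminus(E_i\cup A)\|-o(k)\\&=\|A\setminus E_i\|-(\Delta-d)-o(k),\end{aligned}\tag{8}$$
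where the equality uses (6).

Let $A_i=E_0\cap\dots\cap E_i$. For $i\in[r]$, we have $H(X_{A_{i-1}}\mid X_{A_i})\le\|A_{i-1}\setminus E_i\|$. Subtracting (8) with $A=A_{i-1}$ yields
$$I(X_{A_{i-1}};X_{E_i}\mid X_{A_i})\le\Delta-d+o(k).\tag{9}$$
Therefore,
$$\begin{aligned}H(F_B\mid X_{A_i})&\overset{(a)}\le H(F_B\mid X_{A_{i-1}})+H(F_B\mid X_{E_i})+I(X_{A_{i-1}};X_{E_i}\mid X_{A_i})\\&\overset{(b)}\le H(F_B\mid X_{A_{i-1}})+\Delta-d+o(k).\end{aligned}$$
Here (a) is the standard inequality $H(W)\le H(W|W_1)+H(W|W_2)+I(W_1;W_2)$, conditioned on $X_{A_i}$. Step (b) uses (9), (4) and $B\subseteq S_i$.

We have $H(F_B\mid X_{A_0})=o(k)$ and $A_r=D$. Summing over $i$ gives
$$H(F_B)\le H(X_D)+H(F_B\mid X_D)\le d+r(\Delta-d)+o(k).$$
Since $|B|\le N-K$, some request is disjoint from $B$. Applying (5) to it gives $H(F_B)\ge(\kappa-h)k-o(k)$, which proves (7).

### C. The case $K>N/2$

Every $j\in[N]$ lies outside some $S_i$, and $D\subseteq E_i$. By (5),
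$$H(F_j\mid F_{[N]\setminus\{j\}},X_D)\ge k-o(k)\qquad(j\in[N]).$$
The chain rule then gives $H(F_{S_i}\mid X_D)\ge Kk-o(k)$ for every $i$. Consequently,
$$\begin{aligned}H(X_{E_i}\mid X_D,F_{\bar B})&\overset{(a)}\le H(X_{E_i}\mid X_D,F_{S_i})\\&=H(X_{E_i}\mid X_D)-H(F_{S_i}\mid X_D)+H(F_{S_i}\mid X_{E_i})\\&\overset{(b)}\le L-d-Kk+o(k)=\Delta-d+o(k),\end{aligned}\tag{10}$$
where (a) uses $S_i\subseteq\bar B$, and (b) uses (4) and (6). Finally,
$$\begin{aligned}(\kappa-h)k&\overset{(a)}\le H(F_B\mid X_{E_0},F_{\bar B})+o(k)\\&\overset{(b)}\le H(X\mid X_{E_0},F_{\bar B})+o(k)\\&\overset{(c)}\le H(X\mid X_\Omega)+\sum_{i=1}^rH(X_{E_i}\mid X_D,F_{\bar B})+o(k).\end{aligned}$$
Step (a) is (5). Step (b) uses $H(F_{[N]}\mid X)=o(k)$, which follows from (4) over all requests. Step (c) uses the chain rule and $D\subseteq E_0$. Since $H(X\mid X_\Omega)\le d$, substituting (10) proves (7). ∎

## VI. Concluding Remarks

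The optimal reduction to 1-out-of-2 OT in [6] has no exact analogue for $2\le K\le N-2$ with $o(k)$ calls. For small $\kappa/N$, however, almost all of the gap between $N-\kappa$ and $N-1$ can be removed. For $\kappa=2$, the remaining excess is $\Theta(1/N)$.

Three limitations remain. The bounds on $\delta$ differ in order when $3\le\kappa=o(N)$. The construction needs files whose length is superexponential in $N$. Finally, it can also be run with bit OTs, one per string position, but the converse does not cover reductions that make $\Theta(k)$ calls.

## Appendix A. Duality

**Lemma 5.** A linear reduction for $K$-out-of-$N$ OT gives one for $(N-K)$-out-of-$N$ OT with the same cost.

*Proof.* Every index lies outside some request, so (3) implies that $\Sigma=T\oplus P_1\oplus\dots\oplus P_N$ is a direct sum. Given this, (3) is equivalent to
$$(O(c_S)+T)\cap\Sigma=T\oplus P_S.\tag{11}$$

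Equip $\mathcal V$ with the bilinear form in which the variables are orthonormal. Then $O(c)^\perp=O(\bar c)$, where $\bar c$ flips every choice. Extend bases of $T,P_1,\dots,P_N$ to a basis of $\mathcal V$. Let $P'_j$ be spanned by the dual basis vectors corresponding to $P_j$, and let $T'=\Sigma^\perp$. Then
$$T^\perp=T'\oplus P'_1\oplus\dots\oplus P'_N,\qquad(T\oplus P_S)^\perp=T'\oplus P'_{\bar S}.$$
Taking orthogonal complements in (11) gives
$$T'\oplus P'_{\bar S}=(O(\bar c_S)\cap T^\perp)+T'=(O(\bar c_S)+T')\cap T^\perp,$$
where the last equality uses $T'\subseteq T^\perp$. This is (11) for the subspaces $T',P'_j$, the request $\bar S$ and the choice vector $\bar c_S$. ∎

## Appendix B. Proof of Theorem 1

*Lower bounds.* Take $h=\lfloor\kappa/2\rfloor$ in Theorem 3. Since $\lceil(N-\kappa)/h\rceil\le N/h$, we obtain $\delta\ge h(\kappa-h)/N=\lfloor\kappa^2/4\rfloor/N$. For $\kappa=2$, Theorem 3 gives $\delta\ge1/(N-2)$ directly.

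*General upper bound.* Example 2 and Lemma 3 give $\delta\le\kappa-1$. Put $\tau=\sqrt{\kappa/N}$. If $\tau\ge1/5$, this already implies $\delta\le5\kappa\tau$.

Otherwise, choose an even $q\in[1/\tau,\,1/\tau+2)$. Since $N\ge2/\tau^2$, we have $q/N\le(\tau+2\tau^2)/2\le0.14$. Thus (2) gives
$$\eta\le\frac{2\tau^3}{0.86}+\frac{2\tau^4}{0.86^2}+\tau^3+\tau^4\le4.1\,\tau^3<0.04.$$
By Theorem 2, $\delta\le N\eta/(1-\eta)\le5N\tau^3=5\kappa^{3/2}/\sqrt N$.

*Upper bound for $\kappa=2$.* For $N\le20$, we have $\delta\le1\le20/N$. For $N>20$, there is an even $q\in[N/4,N/3]$: take $q=6$ if $N\le24$, and otherwise the interval has length greater than two. Then
$$\eta\le\frac{32}{3N^2}+\frac9{N^2}<\frac{20}{N^2},\qquad \delta\le\frac{(N-2)\eta}{1-\eta}\le\frac{20(N-2)}{N^2-20}\le\frac{20}N.\qquad∎$$

## References

[1] S. Even, O. Goldreich, and A. Lempel, "A randomized protocol for signing contracts," *Commun. ACM*, 1985.

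[2] G. Brassard, C. Crépeau, and J.-M. Robert, "Information theoretic reductions among disclosure problems," *FOCS*, 1986.

[3] Y. Dodis and S. Micali, "Lower bounds for oblivious transfer reductions," *EUROCRYPT*, 1999.

[4] S. Wolf and J. Wullschleger, "New monotones and lower bounds in unconditional two-party computation," *IEEE Trans. Inf. Theory*, 2008.

[5] S. Winkler and J. Wullschleger, "On the efficiency of classical and quantum secure function evaluation," *IEEE Trans. Inf. Theory*, 2014; arXiv:1205.5136.

[6] A. Shekofteh and R. A. Chou, "K-out-of-N oblivious transfer over erasure channels: Capacity and reductions," arXiv:2611.21359, 2026.

[7] T. Tassa, "Generalized oblivious transfer by secret sharing," *Des. Codes Cryptogr.*, 2011.

[8] I. Tamo, Z. Wang, and J. Bruck, "Zigzag codes: MDS array codes with optimal rebuilding," *IEEE Trans. Inf. Theory*, 2013; arXiv:1112.0371.

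[9] B. Applebaum and B. Arkis, "On the power of amortization in secret sharing: d-uniform secret sharing and CDS with constant information rate," *TCC*, 2018.

[10] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, 1997.

[11] W.-A. Jackson and K. M. Martin, "Geometric secret sharing schemes and their duals," *Des. Codes Cryptogr.*, 1994.

[12] R. Ahlswede and I. Csiszár, "On oblivious transfer capacity," *ISIT*, 2007.

[13] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, 1942.
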